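# The Price of Fastening CROWN: Uniform Convergence of Neural Network Robustness Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Training against a robustness certificate is useful only if certificates on training inputs predict certificates on new inputs. We ask how many samples this takes, in the sense of uniform convergence, when the bounding lines of CROWN are optimized for every neuron as in FROWN (Lyu et al. 2020). We consider $\ell_\infty$ perturbations of a fixed radius and networks with $d$ bounded inputs, $L$ hidden layers, arbitrary width, bounded biases, and weight rows of $\ell_1$ norm at most one.

For 1-Lipschitz activations, the fully optimized bound converges uniformly to accuracy $\eta$ with $\exp(O(7^L/\eta))\log d$ samples. For ReLU, small $\eta$ and large $d$, it needs $\exp(\Omega(1.2^L/\eta))\log d$ samples. The cost is therefore logarithmic in the dimension, exponential in $1/\eta$ and doubly exponential in the depth.

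Three neighboring ReLU verifiers behave differently. At fixed depth, Fast-Lin needs only $\mathrm{poly}(1/\eta)\log d$ samples. At a small constant accuracy, exact verification needs $d/\mathrm{polylog}(d)$ samples with one hidden layer, and no finite number suffices for CROWN with two hidden layers.

## 1 Introduction

A robustness certificate is a lower bound on the margin of a network over a ball of inputs. Most scalable certificates replace each activation by two bounding lines (Wong and Kolter 2018). Fast-Lin (Weng et al. 2018) and CROWN (Zhang et al. 2018) choose these lines by fixed rules. Lyu et al. (2020) showed that CROWN solves the linear program (LP) defined by its own lines. They then proposed FROWN, in which every target neuron optimizes a separate set of lines. This idea also underlies $\alpha$-CROWN (Xu et al. 2021; Wang et al. 2021). Its limit is the convex relaxation barrier of Salman et al. (2019).

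For a fixed network, a tighter certificate is always preferable. This is less clear when the certificate is used to select the network. Tighter relaxations often train worse models, which Jovanović et al. (2022) trace to the discontinuity and sensitivity of the loss. There is also a statistical concern. At each input, FROWN solves an optimization problem for every neuron and passes the answers to the next layer. The certificate may thus be a much richer function of the input than the network is.

Robust generalization has been studied through Rademacher complexity. Khim and Loh (2018) analyze a surrogate that treats paths separately. Yin, Ramchandran, and Bartlett (2019) analyze a semidefinite surrogate with one hidden layer, and suggest $\ell_1$ constraints as a remedy for dimension dependence. For the exact robust loss, the general bounds of Awasthi, Frank, and Mohri (2020) and Mustafa, Lei, and Kloft (2022) grow polynomially with width or dimension. Those of Xiao et al. (2024) use the entrywise $\ell_1$ norms of the weight matrices and, for $\ell_\infty$ balls, an input norm of order $\epsilon\sqrt d$.

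We work with row-wise $\ell_1$ constraints, under which ordinary margins converge with $O(\log d)$ samples at any width (Bartlett and Mendelson 2002). To our knowledge, no comparable bound was known for the LP certificate, even with one hidden layer. This paper makes three contributions, summarized in Table 1.

1. We prove that optimal FROWN certificates converge uniformly with a sample size that is independent of width and logarithmic in dimension. The result covers every depth and includes the recursive optimization of all intermediate bounds.
2. We prove a lower bound of the same form for ReLU networks. With one hidden layer, its exponential dependence on $1/\eta$ applies to every verifier at least as tight as FROWN.
3. We show that logarithmic dependence on the dimension fails both for the looser CROWN and for the tighter exact verifier. In high dimension, a FROWN margin on the training set can thus guarantee test robustness when an exact robust margin does not.

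**Table 1:** Samples needed for uniform convergence to accuracy $\eta$ at radius $\epsilon$.

| Verifier | Samples | Setting |
|---|---|---|
| Fast-Lin | $\le (C^L/\eta)^{2L+2}\log 2d$ | ReLU |
| CROWN | infinite | ReLU, $L=2$, $d\ge2$, $\eta\le\epsilon/10$ |
| Optimal FROWN | $\le\exp(C\,7^L/\eta)\log 2d$ | 1-Lipschitz activations |
| Optimal FROWN | $\ge\exp(c\,1.2^L\epsilon/\eta)\log d$ | ReLU, $\eta\le\epsilon/1000$, large $d$ |
| Exact | $\ge d/\mathrm{polylog}(d)$ | ReLU, $L=1$, $\eta\le c\epsilon$, large $d$ |

## 2 Backgrounds

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We fix a radius $\epsilon\in(0,1/2]$ and take accuracies $\eta\in(0,1]$.

**Definitions.** Fix 1-Lipschitz activations $\sigma_1,\dots,\sigma_L$ with $|\sigma_k(0)|\le1$, such as ReLU, Sigmoid or Tanh. A network $F$ computes
$$z^{(k)}=W^{(k)}a^{(k-1)}+b^{(k)},\qquad a^{(k)}=\sigma_k(z^{(k)}),$$
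with input $a^{(0)}\in\mathbb R^d$ and scalar output $z^{(L+1)}$. The class $\mathcal N$ contains all such networks, of any widths, whose weight rows have $\ell_1$ norm at most one and whose biases lie in $[-1,1]$.

Data points lie in $[-1,1]^d$, and $\mathbb B(x)$ is the $\ell_\infty$ ball of radius $\epsilon$ around $x$. A *verifier* is a map $V$ satisfying
$$V(F,x)\le V_{\rm ex}(F,x):=\min_{x'\in\mathbb B(x)}F(x').$$
An example with label $y\in\{\pm1\}$ is certified if $V(yF,x)>0$.

**The LP problem.** Let $H_k(l,u)$ be the convex hull of the graph of $\sigma_k$ between $l$ and $u$. For ReLU and $l<0<u$, it is the usual triangle. Put $P_0=\mathbb B(x)$. Given $P_{k-1}$, let $l_i^{(k)}$ and $u_i^{(k)}$ be the minimum and maximum of $(W^{(k)}a+b^{(k)})_i$ over $a\in P_{k-1}$. Then define
$$P_k=\Big\{a':\ \exists a\in P_{k-1}\ \ \forall i,\ \big((W^{(k)}a+b^{(k)})_i,\,a'_i\big)\in H_k(l_i^{(k)},u_i^{(k)})\Big\}.$$
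The LP certificate is $V_{\rm LP}(F,x)=l^{(L+1)}$. As in Lyu et al. (2020), we say "LP" even when the hulls are curved. All endpoints lie in $[-R,R]$, where $R=2L+3$.

A bounding line with slope outside $[-1,1]$ is dominated by one with slope $\pm1$ through an endpoint of the graph. Hence the lower and upper boundaries of each hull are 1-Lipschitz.

**Fast-Lin, CROWN and FROWN solutions.** These methods bound a target neuron by back-substitution. Each activation is replaced by a lower line if its coefficient is positive and by an upper line otherwise. The resulting affine function is minimized over $\mathbb B(x)$. Intermediate bounds are computed in the same way.

A ReLU with $l\ge0$ or $u\le0$ is represented exactly. Otherwise Fast-Lin ($V_{\rm FL}$) and CROWN ($V_{\rm CR}$) use the chord as the upper line and $\alpha z$ as the lower line. Fast-Lin takes $\alpha=u/(u-l)$. CROWN takes $\alpha=1$ if $u+l\ge0$, and $\alpha=0$ otherwise. *Optimal FROWN* proceeds layer by layer and uses the best valid lines for each target and each direction.

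**Sample complexity.** For $A\subseteq\mathbb R^m$ and independent uniform signs $\xi_s$, write
$$\rho(A)=\mathbb E\sup_{v\in A}\Big|\frac1m\sum_{s=1}^m\xi_sv_s\Big|,\qquad 
\mathfrak R_m(V)=\sup_{x_1,\dots,x_m}\rho\big(\{(V(F,x_s))_{s\le m}:F\in\mathcal N\}\big).$$
Let $m_V(\eta)$ be the least $m_0$ such that $\mathfrak R_m(V)\le\eta$ for all $m\ge m_0$.

**Definition 1.** $V$ *shatters* $x_1,\dots,x_M$ with gap $\Gamma$ if there is a threshold $\theta$ with the following property. For every $S\subseteq[M]$, some $F\in\mathcal N$ has $V(F,x_t)\ge\theta+\Gamma$ for $t\in S$ and $V(F,x_t)\le\theta$ for $t\notin S$.

Taking $S=\{t:\xi_t=1\}$ gives $\mathfrak R_M(V)\ge\Gamma/2$, so
$$m_V(\eta)>M\quad\text{whenever }\Gamma>2\eta. \tag{1}$$

Shattering also produces overfitting directly. Draw at most $M/2$ samples uniformly from the $M$ points, all labeled $+1$. Choose $S$ to be the sample and subtract $\theta+\Gamma/2$ from the output bias, which stays in $[-1,1]$ in all our constructions. The resulting network has certified margin $\Gamma/2$ on the whole sample, yet is uncertified on at least half of the distribution.

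## 3 Uniform Convergence of FROWN Solutions

We first identify optimal FROWN with the LP. Versions of this fact appear in Salman et al. (2019) and Wang et al. (2021).

**Proposition 1.** Optimal FROWN returns $V_{\rm LP}$.

*Proof.* Suppose the two methods have the same intervals through layer $k$. Valid lines hold on the hulls, so no choice of lines gives a bound above the minimum over $P_k$.

Conversely, consider minimizing $\lambda\cdot a'$ over $P_k$. For a fixed $a\in P_{k-1}$, each pre-activation $z_i$ lies in its interval. The best $a_i'$ lies on the lower boundary of the hull if $\lambda_i\ge0$, and on the upper boundary otherwise. The resulting value is $\max_h\sum_i\lambda_ih_i(z_i)$, where $h$ ranges over a compact convex set of valid lines of the corresponding kinds.

By the minimax theorem, a single choice of $h$ preserves the minimum over $P_{k-1}$. This is one step of back-substitution, and the new objective is affine in $a$. Repeating it down to $P_0$ proves the claim. $\square$

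**Theorem 1.** For all $d$, all $L\ge1$ and all activations as in Section 2,
$$m_{\rm LP}(\eta)\le\exp\!\big(C\,7^L/\eta\big)\log(2d).$$

The proof is in Sections A.1–A.4 of the appendix. We weight each neuron by its total absolute path weight to the target. In the resulting norm, each LP can be solved to accuracy $\delta$ in $O(L^2/\delta)$ gradient steps, whatever the width. Each step acts like a few more layers of an $\ell_1$-bounded network, so it multiplies the Rademacher complexity by a bounded factor.

The intermediate bounds need care. The exact ones converge only logarithmically fast, and an induction on them would give a tower of exponentials. We instead run the whole recursion on approximate bounds and control its error separately.

The argument draws on the locality of approximate linear programming (Kuhn, Moscibroda, and Wattenhofer 2006) and on generalization bounds for unrolled solvers (Chen et al. 2020).

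**Corollary 1.** Let $\gamma>0$ and draw $m$ independent labeled examples. With probability at least $1-p$, every $F\in\mathcal N$ satisfies
$$\Pr\big[V_{\rm LP}(yF,x)\le0\big]\le\frac{\#\{s:V_{\rm LP}(y_sF,x_s)<\gamma\}}m+\frac{4\,\mathfrak R_m(V_{\rm LP})}\gamma+\sqrt{\frac{\log(1/p)}{2m}}.$$
The left side is an upper bound on the true robust test error.

*Proof.* Apply the Rademacher margin bound (Mohri, Rostamizadeh, and Talwalkar 2018) to the ramp loss. Since $\mathcal N$ is closed under negation, splitting the sample by label costs a factor of two. $\square$

If the line optimization stops within $\delta$ of $V_{\rm LP}$ on every instance, the complexity grows by at most $\delta$. If row norms and biases are bounded by $B\ge1$, divide layer $k$ by $B^k$ and use the activation $\sigma_k(B^kz)/B^k$. Theorem 1 then holds with $\eta/B^{L+1}$ in place of $\eta$.

## 4 The Price of Fastening

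The exponentials in Theorem 1 cannot be removed.

**Theorem 2.** Let all activations be ReLU, let $\eta\le\epsilon/1000$, and put $\Lambda=(6/5)^L\epsilon/\eta$.

- (a) For all $d\ge d_0(\Lambda)$, we have $m_{\rm LP}(\eta)\ge\exp(c\Lambda)\log d$.
- (b) If $M\ge C$, $\log^3M\le c\Lambda$ and $d\ge M^5+L$, then $m_{\rm LP}(\eta)>M$.
- (c) If $L=1$, both statements hold for every verifier $V\ge V_{\rm LP}-\eta$.

The threshold $d_0$ is doubly exponential in $\Lambda$. Part (b) gives a weaker exponent when the dimension is only polynomial in the sample size.

We will make the certificate look up a table stored in the weights. The $\ell_1$ constraint is an obstacle, because a computation that follows one path among many has negligible weight. We therefore use computations that give the correct answer from *every* initial state. This is the principle of catalytic computation (Buhrman et al. 2014), which Potechin (2017) showed can evaluate arbitrary functions in few steps.

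**Definition 2.** A *permutation program* has a finite state set $\Omega$, a length $\ell\ge2$, and a control string $\chi\in\{0,1\}^n$. For each step $r\in[\ell]$ and state $\omega$, it reads one specified control bit. The value of that bit determines the next state and an emitted bit. For every $\chi$, each step must permute $\Omega$. The program *returns* $\phi$ on $\chi$ if the emitted bits sum to $\phi$ modulo two from every initial state.

**Lemma 1.** In each case below there are control strings $\chi_1,\dots,\chi_M$ such that every $f:[M]\to\{0,1\}$ has a program returning $f(t)$ on $\chi_t$ for all $t$.

- (a) For any $k,D\ge1$: $M=2^kD$, $n=k+2^D$, $\ell=2k+3$ and $|\Omega|=2^{2^k}$.
- (b) For any $M\ge C$: $\ell\le C\log^3M$ and $n+\ell|\Omega|\le M^5$.

*Proof.* (a) Write $t=(v,j)\in\mathbb F_2^k\times[D]$. The control string contains the bits of $v$ and, for every $g\in\mathbb F_2^D$, the bit $g_j$. States are functions $\omega:\mathbb F_2^k\to\mathbb F_2$. Put $g(\omega)=\sum_{v'}\omega(v')f(v',\cdot)\in\mathbb F_2^D$. The program does the following.

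1. It reads and emits $g(\omega)_j$.
2. It replaces $\omega$ by $\omega(\cdot+v)$, using one step for each bit of $v$.
3. It flips the value at $0$.
4. It translates by $v$ again.
5. It reads and emits $g(\omega')_j$, where $\omega'$ is the current state.

All other emitted bits are zero. The state $\omega'$ differs from the initial state exactly at $v$, so the sum is $f(v,j)$.

(b) We use decoding along a line (Beaver and Feigenbaum 1990), in the catalytic manner of Cook and Mertz (2024). Let $h$ be the least power of two with $h^h\ge M$, and let $q=2h^2$. Let $U\subset\mathbb F_q$ be an $\mathbb F_2$-subspace of size $h$. Identify the indices $t$ with points of $U^h$, whose $h\log_2h$ bits form the control string.

Interpolate $f$ by a polynomial $\hat f$ of total degree at most $h(h-1)<q-1$. A univariate polynomial of degree below $q-1$ sums to zero over $\mathbb F_q$. Hence
$$f(t)=\sum_{\lambda\ne0}\hat f(t+\lambda\omega)\qquad\text{for all }\omega\in\Omega:=\mathbb F_q^h.$$
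Fix an $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$. Repeat the following $q-1$ times: add $t$ to the state bit by bit, emit $\psi\circ\hat f$ of the state, add $t$ again, and multiply by a fixed generator of $\mathbb F_q^*$.

The program returns $f(t)$ and has length $O(h^3\log h)=O(\log^3M)$. Finally, $h^h\le M^{2+o(1)}$ gives $|\Omega|\le M^{4+o(1)}$. $\square$

**Lemma 2.** For each program, put $\gamma=\epsilon/(6\ell)$. There is a ReLU network $G\in\mathcal N$ with one hidden layer and at most $n+\ell|\Omega|$ inputs such that, whenever the program returns $\phi$ on $\chi$,
$$V_{\rm LP}(G,x_\chi)=V_{\rm ex}(G,x_\chi)=\phi\gamma,\qquad G(x_\chi)\ge2\gamma.$$
The point $x_\chi$ depends only on $\chi$ and the input dimension.

*Proof.* Use control coordinates $x_i$ centered at $2\epsilon(2\chi_i-1)$. Use further coordinates $w_{r,\omega}$, for $1\le r<\ell$, centered at zero. Set $w_{0,\omega}=w_{\ell,\omega}=\epsilon$ as constants.

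Suppose that at step $r$ and state $\omega$ the program reads bit $i$, and that on value $\beta$ it moves to $\omega'$ and emits $o$. Put
$$e=w_{r,\omega'}-(-1)^ow_{r-1,\omega},\qquad g=(2\beta-1)x_i-\epsilon.$$
Create the two neurons $\mathrm{ReLU}((g\pm e)/3)$. Let $G$ be the average of all $4\ell|\Omega|$ neurons.

If $\beta\ne\chi_i$, then $g\le-2\epsilon$ and $|e|\le2\epsilon$ on the ball, so both neurons vanish. If $\beta=\chi_i$, then $g\ge0$ and their sum is at least $|e|/3$. Equality holds for all such pairs at once when $x_i=\epsilon(2\chi_i-1)$ for all $i$.

The transitions with $\beta=\chi_i$ form $|\Omega|$ vertex-disjoint paths from level $0$ to level $\ell$. Along each path the signs $(-1)^o$ multiply to $(-1)^\phi$. The minimum of $\sum|e|$ along it is therefore $2\epsilon\phi$: the triangle inequality gives the lower bound, and propagating $\pm\epsilon$ attains it. Thus $\min G=\phi\gamma$.

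The LP has the same minimum, because the output weights are positive and each hull lies above the graph of ReLU. At the center, each matching pair has $g=\epsilon$ and sums to at least $2\epsilon/3$. Hence $G(x_\chi)\ge\epsilon/6\ge2\gamma$. $\square$

Depth allows the relaxation to enlarge this small gap.

**Lemma 3.** Under either case of Lemma 1, and for $d\ge n+\ell|\Omega|+L$, the verifier $V_{\rm LP}$ shatters $M$ points with gap
$$\Gamma=\frac\epsilon{35}\min\Big\{1,\frac{(6/5)^L}\ell\Big\}.$$

*Proof.* Take $f$ to be the indicator of $S$. For $L=1$, apply Lemma 2.

For $L\ge2$, add one input centered at zero for each $k=3,\dots,L$. The first layer adds $\epsilon$ to it, giving $s_k\in[0,2\epsilon]$. Identity neurons carry $s_k$ to layer $k-1$. Their intervals are nonnegative, so the LP represents them exactly.

Layer 2 has two neurons with the same pre-activation $G-\gamma$. Each layer $k\ge3$ has two neurons with pre-activations $(s_k\pm9\zeta_{k-1})/10$. Here $\zeta_k$ denotes half the difference of the two activations in layer $k$. The output is $\zeta_L$, and all row norms are at most one.

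Suppose $\phi=1$. Both intervals in layer 2 are nonnegative, so $\zeta_2=0$ throughout the LP. By induction, all later intervals are nonnegative and $\zeta_k=0$. Hence $V_{\rm LP}=0$.

Suppose $\phi=0$. Both intervals in layer 2 contain $[-\gamma,\gamma]$, and some input gives $G-\gamma=0$. At that input, each activation may independently take any value in $[0,\gamma/2]$. So $\zeta_2$ ranges over at least $[-\gamma/4,\gamma/4]$.

Now assume that $\zeta_{k-1}$ ranges over at least $[-\Delta,\Delta]$, with $0<\Delta\le\epsilon/35$. Put $\Delta'=0.9\Delta$. No constraint links $s_k$ to $\zeta_{k-1}$, so both intervals in layer $k$ contain $[-\Delta',\epsilon/5+\Delta']$. The chord over this interval has slope at least $8/9$.

Choose $s_k=10\Delta'$ and $\zeta_{k-1}=\Delta$. The pre-activations are then $2\Delta'$ and $0$. The first activation can reach $\frac89\cdot3\Delta'=2.4\Delta$ while the second is zero. By symmetry and convexity, $\zeta_k$ ranges over at least $[-1.2\Delta,1.2\Delta]$. Therefore
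$$V_{\rm LP}\le-\min\{(6/5)^{L-2}\gamma/4,\ \epsilon/35\}\le-\Gamma.\qquad\square$$

*Proof of Theorem 2.* We have $\Lambda\ge1200$. If $\ell\le3\Lambda/400$, then Lemma 3 gives $\Gamma>3\eta$.

For (a), use Lemma 1(a) with $k=\lfloor\Lambda/400\rfloor$ and $D=\lfloor\log_2d\rfloor-1$. The length condition holds, and so does the dimension condition for large $d$. Since $2^kD\ge\exp(c\Lambda)\log d$, inequality (1) completes the proof. For (b), use Lemma 1(b).

For (c), the LP and exact values agree in Lemma 2. Any verifier $V\ge V_{\rm LP}-\eta$ therefore shatters the same points with gap at least $\Gamma-\eta>2\eta$. $\square$

## 5 Comparisons with Other Verifiers

**Overview.** We compare FROWN with two fixed rules and with exact verification. All activations in this section are ReLU. The proofs are in Sections A.5–A.7.

**Comparison I.** With the continuous rule of Fast-Lin, the cost is polynomial in $1/\eta$ at each fixed depth.

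**Theorem 3.** For all $d$ and $L\ge1$, we have $m_{\rm FL}(\eta)\le(C^L/\eta)^{2L+2}\log(2d)$.

**Comparison II.** The rule of CROWN is discontinuous, as Jovanović et al. (2022) observed. An arbitrarily small signal can therefore move the certificate by a constant.

**Theorem 4.** For $L=2$ and $d\ge2$, CROWN shatters arbitrarily large sets with gap greater than $\epsilon/5$. Hence $m_{\rm CR}(\eta)=\infty$ for $\eta\le\epsilon/10$.

**Comparison III.** An exact adversary can search for a probabilistically checkable proof. This keeps the gap constant as the stored table grows.

**Theorem 5.** For $L=1$ and all large $d$, the exact verifier shatters at least $d/\log^Cd$ points with gap $c\epsilon$. Hence $m_{\rm ex}(\eta)\ge d/\log^Cd$ for $\eta<c\epsilon/2$.

### Discussion

Sample complexity is not monotone in tightness. Optimizing the lines of CROWN lowers it from infinite to logarithmic in $d$, while passing on to exact verification raises it to at least nearly linear in $d$.

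Theorem 5 also shows that some looseness is necessary. We have $|\mathfrak R_m(V)-\mathfrak R_m(V_{\rm ex})|\le\sup(V_{\rm ex}-V)$. So any verifier with $m_V(\eta)=O_\eta(\log d)$ for every $\eta$ must, in high dimension, lose a constant multiple of $\epsilon$ on some network with one hidden layer.

The results have the following limits.

- They concern worst-case uniform convergence, and hence guarantees that hold however the network is selected. A particular learner may do better, as happens in other robust learning problems (Montasser, Hanneke, and Srebro 2019). A fixed network can always be evaluated on held-out data.
- In Theorem 5, and in Theorem 2 with $L=1$, the failures on test inputs are real adversarial examples. The deeper networks in Lemma 3 compute a constant, so there it is the certificate alone that overfits.
- The lower bounds are for ReLU, and the bases $6/5$ and $7$ do not match. We do not know whether semidefinite certificates have logarithmic sample complexity on $\mathcal N$.

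## 6 Conclusion

For row-wise $\ell_1$-bounded ReLU networks at a fixed $\ell_\infty$ radius, small accuracy $\eta$ and large dimension, optimal FROWN certificates have uniform convergence sample complexity $\exp(2^{\Theta(L)}/\eta)\log d$. The upper bound extends to all the 1-Lipschitz activations of Section 2. Per-neuron optimization is exponentially more expensive in $1/\eta$ than the rule of Fast-Lin. It nevertheless retains a logarithmic dependence on dimension that CROWN and exact verification both lose.

## Appendix

### A.1 A contraction lemma

The functional $\rho$ is subadditive under sums and unions. It is unchanged by taking linear combinations whose coefficients have $\ell_1$ norm at most one.

We use the following inequality of Maurer (2016). If $\Phi:\mathbb R^n\to\mathbb R$ is $K$-Lipschitz in the Euclidean norm, then for any family of tuples $(p_1,\dots,p_m)\in(\mathbb R^n)^m$,
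$$\mathbb E\sup\sum_s\xi_s\Phi(p_s)\le\sqrt2\,K\;\mathbb E\sup\sum_{s,i}\xi_{s,i}\,p_{s,i},$$
where all signs are independent.

**Lemma 4.** Let $A$ be a set of vectors, each obtained by applying $\Phi$ entrywise to vectors from $A_1,\dots,A_n$. Suppose that, on the arguments that occur, $|\Phi|\le Q$ and
$$|\Phi(p)-\Phi(p')|\le\sum_iK_i|p_i-p_i'|+\nu.$$
Then $\rho(A)\le2\sqrt{2n}\sum_iK_i\,\rho(A_i)+\nu+Q/\sqrt m$.

*Proof.* Let $\tilde\Phi(p)=\inf_{p'}\{\Phi(p')+\sum_iK_i|p_i-p'_i|\}$, with $p'$ ranging over the arguments that occur, and truncate it to $[-Q,Q]$. On those arguments it is within $\nu$ of $\Phi$. After coordinate $i$ is rescaled by $K_i$, it is $\sqrt n$-Lipschitz.

Subtracting $\tilde\Phi(0)$ costs at most $Q/\sqrt m$. Adjoin the zero tuple, so that the supremum of the absolute value is at most the sum of the two one-sided suprema. Apply Maurer's inequality to each. $\square$

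### A.2 An exact penalty

Fix a target $\lambda\cdot a^{(k)}+\beta$, with $1\le k\le L$, $\|\lambda\|_1\le1$ and $|\beta|\le1$. Both bounds of every neuron in layer $k+1$ reduce to minimizing such a target. Define
$$\mu^{(k)}=|\lambda|,\qquad\mu^{(j-1)}=|W^{(j)}|^{\top}\mu^{(j)},$$
with absolute values taken entrywise. Each $\mu^{(j)}$ has total mass at most one, and none depends on $x$.

Let $I$ be any list of endpoint pairs in $[-R,R]$ for layers $1,\dots,k$. A pair may be given in either order. Let $K(I)$ be the set of $v=(z,a)$ with $a^{(0)}\in\mathbb B(x)$ and with each $(z_i^{(j)},a_i^{(j)})$ in the hull specified by $I$. Put $r^{(j)}=W^{(j)}a^{(j-1)}+b^{(j)}-z^{(j)}$ and
$$\Psi(I)=\min_{v\in K(I)}\Big\{\lambda\cdot a^{(k)}+\beta+\sum_{j=1}^k\sum_i\mu_i^{(j)}|r_i^{(j)}|\Big\}. \tag{2}$$

**Lemma 5.** (a) If $I$ lists the LP intervals, then $\Psi(I)$ is the minimum of the target over $P_k$. (b) If the layer-$j$ endpoints of $I$ and $I'$ differ by at most $\Delta_j$, then $|\Psi(I)-\Psi(I')|\le2\sum_j\Delta_j$.

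*Proof.* (a) Feasible points of the LP have zero penalty, so $\Psi(I)$ is at most the LP minimum.

For the reverse inequality, we repair any $v\in K(I)$ layer by layer, using the stagewise structure also exploited by Bunel et al. (2020). Set $\bar a^{(0)}=a^{(0)}$. Given $\bar a^{(j-1)}\in P_{j-1}$, the vector $\bar z^{(j)}=W^{(j)}\bar a^{(j-1)}+b^{(j)}$ lies within the LP intervals. Let $\bar a_i^{(j)}$ be the value nearest to $a_i^{(j)}$ that the hull permits at $\bar z_i^{(j)}$.

Then $\bar a^{(j)}\in P_j$. Both boundaries of the hull are 1-Lipschitz, so entrywise
$$|\bar a^{(j)}-a^{(j)}|\le|\bar z^{(j)}-z^{(j)}|\le|r^{(j)}|+|W^{(j)}|\,|\bar a^{(j-1)}-a^{(j-1)}|.$$
Take the inner product with $\mu^{(j)}$ and telescope. The repair changes the target by at most the penalty in (2).

(b) A hull point is a convex combination of graph points with abscissas $(1-s)l+su$. Keeping the same coefficients and the same values of $s$, moving the endpoints changes each of its coordinates by at most $\Delta_j$. The change in $z^{(j)}$ alters the objective by at most $\Delta_j\|\mu^{(j)}\|_1$, and so does the change in $a^{(j)}$. $\square$

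### A.3 A short computation of the LP bounds

Fix $\delta\in(0,1]$ and put $\tau=\delta/L$. Let $J$ be the objective in (2) with $|r|$ replaced by the Huber function. This function equals $r^2/(2\tau)$ for $|r|\le\tau$ and $|r|-\tau/2$ otherwise. The replacement lowers the objective by at most $\delta/2$.

Discard variables with $\mu_i^{(j)}=0$, which do not affect $J$. Use the Euclidean norm
$$\|v\|_\mu^2=\sum_i\mu_i^{(0)}(a_i^{(0)})^2+\sum_{j=1}^k\sum_i\mu_i^{(j)}\big((z_i^{(j)})^2+(a_i^{(j)})^2\big).$$
Since row norms are at most one, Cauchy–Schwarz gives
$$\sum_i\mu_i^{(j)}(W^{(j)}a)_i^2\le\sum_i\mu_i^{(j-1)}a_i^2.$$
Thus the linear part of $v\mapsto r$ has squared norm at most two, and $\nabla J$ is $(2/\tau)$-Lipschitz in this geometry. Also $\|v\|_\mu^2\le CL^3$ on $K(I)$.

We apply accelerated projected gradient descent (Beck and Teboulle 2009). Starting from $w_1=v_0=0$, it sets
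$$v_t=\Pi_{K(I)}\big(w_t-\tfrac\tau2\nabla J(w_t)\big),\qquad w_{t+1}=v_t+\theta_t(v_t-v_{t-1}),$$
with universal constants $\theta_t\in[0,1]$. For a convex objective with a $(2/\tau)$-Lipschitz gradient and a minimizer $v^*$ over $K(I)$, it guarantees
$$J(v_T)-J(v^*)\le\frac{4\|v^*\|_\mu^2}{\tau(T+1)^2}.$$
Hence $T=\lceil CL^2/\delta\rceil$ steps give $|J(v_T)-\Psi(I)|\le\delta$.

The form of a step is essential. Let $q_i^{(j)}$ be the residual $r_i^{(j)}$ clipped to $[-\tau,\tau]$. Before projection, the step is
$$z_i^{(j)}\mapsto z_i^{(j)}+\tfrac12q_i^{(j)},\qquad 
a_i^{(j)}\mapsto a_i^{(j)}-\frac12\sum_{i'}\frac{\mu_{i'}^{(j+1)}W_{i'i}^{(j+1)}}{\mu_i^{(j)}}\,q_{i'}^{(j+1)}\quad(j<k), \tag{3}$$
together with $a_i^{(k)}\mapsto a_i^{(k)}-\frac\tau2\operatorname{sign}\lambda_i$. The coefficients in the sum have $\ell_1$ norm one and do not depend on $x$. The projection clips each input to its interval and projects each pair $(z_i^{(j)},a_i^{(j)})$ orthogonally onto its hull.

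We now define approximate endpoints for the whole network. In layer 1, use the exact values $W_i^{(1)}x+b_i^{(1)}\pm\epsilon\|W_i^{(1)}\|_1$. In layer $k+1$, run the procedure above with the approximate endpoints of the earlier layers. Take $J(v_T)$ for a lower bound, or its negative for the negated target for an upper bound, and clip to $[-R,R]$.

If $\Delta_k$ is the largest error in layer $k$, Lemma 5 gives $\Delta_1=0$ and $\Delta_{k+1}\le\delta+2\sum_{j\le k}\Delta_j$. Therefore
$$\Delta_{L+1}\le3^L\delta. \tag{4}$$

### A.4 Proof of Theorem 1

Fix $x_1,\dots,x_m$ and regard every computed scalar as a vector in $\mathbb R^m$. Let $E_k$ contain the constants in $[-1,1]$, the input coordinates, and all approximate endpoints in layers up to $k$ of all networks in $\mathcal N$. Put $\rho_k=\rho(E_k)$. The constants and the clipping give $c/\sqrt m\le\rho_k\le R$. Massart's finite class bound gives $\rho_1\le C\sqrt{\log(2d)/m}$.

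Consider all runs that compute an endpoint in layer $k+1$. Let $\alpha_t$ be the value of $\rho$ on the set of all coordinates of their iterates $v_t$, with $\alpha_0=\alpha_{-1}=0$. Below, $D$ denotes a quantity between $2$ and $CL^C$ that may change from line to line.

Momentum and residuals are linear combinations with bounded $\ell_1$ norm, and clipping is 1-Lipschitz. By (3) and Lemma 4, the coordinates just before the $t$-th projection have complexity at most
$$D(\alpha_{t-1}+\alpha_{t-2}+\rho_k).$$
These coordinates are bounded by $CR$.

It remains to control how projection depends on the endpoints. Let compact convex sets $H,H'$ be at Hausdorff distance $h$, and let $y,y'$ be the projections of $p$ onto them. The optimality conditions give
$$\langle p-y,\,y'-y\rangle\le h\|p-y\|,\qquad\langle p-y',\,y-y'\rangle\le h\|p-y'\|.$$
Adding them yields $\|y-y'\|^2\le h(\|p-y\|+\|p-y'\|)$.

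Let $\Phi(p,l,u)$ be one coordinate of the projection onto $H_j(l,u)$, and put $\Delta=|l-l'|+|u-u'|$. The two hulls are at distance at most $\sqrt2\Delta$, as in Lemma 5(b). Projections are nonexpansive, so for every $\nu>0$,
$$|\Phi(p,l,u)-\Phi(p',l',u')|\le\|p-p'\|_1+C\sqrt{R\Delta}\le\|p-p'\|_1+C\sqrt R\,(\nu+\Delta/\nu).$$
Apply Lemma 4 with $\nu=\sqrt{\rho_k}$. The projection of an input coordinate is 1-Lipschitz both in its argument and in the center of its interval. Taking the union over these $2L+1$ maps gives
$$\alpha_t\le D\big(\alpha_{t-1}+\alpha_{t-2}+\sqrt{\rho_k}\big).$$
Consequently $\alpha_T\le D^T\sqrt{\rho_k}$.

The output $J(v_T)$ is an affine function of $v_T$ plus at most $L$ combinations of Huber terms, each with total weight at most one. Another application of Lemma 4 gives $\rho_{k+1}\le D^T\sqrt{\rho_k}$. Iterating over the layers gives $\rho_{L+1}\le D^{2T}\rho_1^{2^{-L}}$. With (4),
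$$\mathfrak R_m(V_{\rm LP})\le3^L\delta+D^{2T}\Big(\frac{C\log(2d)}m\Big)^{2^{-L-1}}.$$
Take $\delta=\eta/(2\cdot3^L)$. The right side is at most $\eta$ once
$$m\ge C\log(2d)\,\big(2D^{2T}/\eta\big)^{2^{L+1}}.$$
The logarithm of the last factor is $O(6^LL^2\log(2L)/\eta)=O(7^L/\eta)$. $\square$

### A.5 Proof of Theorem 3

The two lines of Fast-Lin are parallel, so its bounds can be propagated forward as affine forms (Singh et al. 2018). A pre-activation is written $z_0+\langle g,e\rangle$, with symbols $e_p\in[-1,1]$. Its bounds are $z_0\pm r$, where $r=\|g\|_1$. Put
$$s(z_0,r)=\operatorname{clip}_{[0,1]}\frac{z_0+r}{2r},\qquad o(z_0,r)=\frac{\max\{0,r^2-z_0^2\}}{4r}.$$
For $r=0$, take $s=\mathbf 1[z_0\ge0]$ and $o=0$. The activation has the form $sz_0+o+\langle sg,e\rangle+o\,e_{\rm new}$.

Consider the modified recursion that evaluates $s$ and $o$ at $r+\delta$, with $\delta\in(0,1]$. Mark its quantities with primes, and let $r'=\|g'\|_1+\delta$. The functions $sz_0$, $sr$ and $o$ are $C$-Lipschitz on $\{r\ge0\}$, as differentiation on their three pieces shows. Moreover,
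$$\|sg-s'g'\|_1\le|sr-s'r'|+|r-r'|+\|g-g'\|_1.$$
If two forms are at $\ell_1$ distance $\Delta$, their activations are therefore at distance at most $C(\Delta+\delta)$. Linear layers do not increase the largest distance. The modified output is thus within $C^L\delta$ of $V_{\rm FL}$, and all centers and radii are bounded by $C^L$.

Let $\rho_k$ be the complexity of the constants in $[-1,1]$, the inputs, and the modified centers and radii through layer $k$. The modified slopes are $(C/\delta)$-Lipschitz functions of the centers and radii.

Consider a neuron in layer $k+1$. Its coefficient $g_p$ is a sum over paths from symbol $p$. Each term is a path weight, times at most $L$ slopes, times either an offset $o$ or the constant $\epsilon$. Let $\omega_p$ be the sum of the absolute path weights. Then $g_p/\omega_p$ is an $\ell_1$-bounded combination of these products, and $\sum_p\omega_p\le L+1$.

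Apply Lemma 4 to the slopes, the products, and the absolute values in $r=\sum_p\omega_p|g_p/\omega_p|$. The new centers are $\ell_1$-bounded combinations of the terms $sz_0+o$, plus a bias. It follows that $\rho_{k+1}\le C^L\rho_k/\delta$, so
$$\mathfrak R_m(V_{\rm FL})\le C^L\delta+(C^L/\delta)^L\sqrt{\log(2d)/m}.$$
Choosing $\delta=\eta/(2C^L)$ proves the theorem. $\square$

### A.6 Proof of Theorem 4

Fix $M$, put $h=\epsilon/(2M)$, and use the points $(sh,0)$ for $s\in[M]$. The first layer contains $p=\mathrm{ReLU}(x_2+\epsilon)$ and
$$g_t=\mathrm{ReLU}\big(x_1-\epsilon-(t-1)h\big),\qquad t\in[M].$$
At the $s$-th point, $g_t$ is inactive for $t>s$. For $t\le s$, its interval has upper endpoint $(s-t+1)h\le\epsilon/2$ and length $2\epsilon$. CROWN therefore gives it lower slope zero.

The second layer contains $p'=\mathrm{ReLU}(p)$ and $\mathrm{ReLU}(z)$, where
$$z=\frac{p-\epsilon}2+\sum_t\lambda_tg_t,\qquad\|\lambda\|_1\le\frac1{100}.$$
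The neurons $p$ and $p'$ are represented exactly. Every chord for $g_t$ is largest at the right end of the input interval, so CROWN finds
$$u=\frac\epsilon2+h\sum_{t\le s,\ \lambda_t>0}\lambda_t(s-t+1),\qquad 
l=-\frac\epsilon2+h\sum_{t\le s,\ \lambda_t<0}\lambda_t(s-t+1).$$
Thus $u+l=h\sum_{t\le s}\lambda_t(s-t+1)$. This is an invertible triangular system in $\lambda$. After scaling $\lambda$ down, we can give $u+l$ any prescribed strict signs at the $M$ points.

Take $F=\frac12\mathrm{ReLU}(z)-\frac14(p'-\epsilon)$, which belongs to $\mathcal N$. If $u+l>0$, the lower slope is one and the terms in $p$ cancel. Then $V_{\rm CR}\ge-\epsilon/400$. If $u+l<0$, the slope is zero and $V_{\rm CR}=-\epsilon/4$. The gap exceeds $\epsilon/5$ for every $M$, and (1) applies. $\square$

### A.7 Proof of Theorem 5

We use the quasilinear-size assignment tester of Dinur (2007), which builds on Ben-Sasson and Sudan (2008). After the standard conversion of constant-size constraints into clauses, it reads as follows.

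> There is a constant $\kappa>0$ such that every satisfiable Boolean circuit of size $s$ with input $\chi$ has a 3-CNF formula in $\chi$ and auxiliary variables, of size $s\,\mathrm{polylog}(s)$, with two properties. If the circuit accepts $\chi$, some auxiliary assignment satisfies every clause. If $\chi$ differs from every accepted input in at least a $\delta$ fraction of positions, every auxiliary assignment violates at least a $\kappa\delta$ fraction of the clauses.

Choose strings $\chi_0,\dots,\chi_M$ of length $O(\log M)$ with pairwise relative distance at least $1/4$. Given $S\subseteq[M]$, take a circuit of size $O(M\log M)$ that accepts exactly $\chi_0$ and the strings $\chi_t$ with $t\in[M]\setminus S$. Let $N$ be the number of clauses in its formula. We allow repeated literals, so that each clause has exactly three.

Give the network one input for each variable, padding to a common dimension $M\,\mathrm{polylog}(M)$. At the $t$-th point, the input for bit $i$ is centered at $\epsilon(2\chi_{t,i}-1)$. All other inputs are centered at zero. These points do not depend on $S$.

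The value of a literal is its input coordinate, negated if the literal is negative. A clause with literal values $v_1,v_2,v_3$ has cost
$$3\,\mathrm{ReLU}\Big(\frac{-v_1-v_2-v_3-\epsilon}3\Big)+\sum_{i=1}^3\max\{0,\epsilon-|v_i|\}.$$
Each term of the sum equals $\mathrm{ReLU}(v_i+\epsilon)-2\,\mathrm{ReLU}(v_i)+\mathrm{ReLU}(v_i-\epsilon)$. The total cost divided by $15N$ is therefore a network $F\in\mathcal N$ with one hidden layer. Every clause cost is nonnegative.

If $t\notin S$, encode a satisfying assignment by the values $\pm\epsilon$. This point lies in the ball and has zero cost, so $V_{\rm ex}=0$.

If $t\in S$, take any point in the ball. Round the auxiliary coordinates by sign, and assign $\chi_t$ to the remaining variables. Every false literal then has $v_i\le0$. A violated clause costs at least
$$\Big(\sum_i|v_i|-\epsilon\Big)+\sum_i(\epsilon-|v_i|)=2\epsilon.$$
At least a $\kappa/4$ fraction of the clauses is violated, so $V_{\rm ex}\ge\kappa\epsilon/30$.

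The exact verifier thus shatters $M$ points with gap $\kappa\epsilon/30$ in dimension $M\,\mathrm{polylog}(M)$. Inequality (1) completes the proof. $\square$
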